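# A short convergence proof for the partially augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Noll, Torki, and Apkarian for the partially augmented Lagrangian method. It rests on one linear identity at the accumulation point and on the summability of the feasibility tolerances. For $\mathcal C^1$ data and any closed convex constraint set, an accumulation point satisfying their rank condition is a KKT point, and the multiplier estimates converge along the corresponding subsequence. Their linear estimate for the multipliers follows if the first derivatives are locally Lipschitz and the set is either stratified at that point or defined by a linear matrix inequality.

**Key words.** augmented Lagrangian, global convergence, multiplier estimates, linear matrix inequalities

**AMS subject classifications.** 90C30, 90C22, 65K05

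## 1. Introduction.

The multiplier method of Hestenes [9] and Powell [14] replaces a constrained program by a sequence of penalized ones. In the 1990s, Conn, Gould, and Toint [6], and then the same authors with Sartenaer [5], analyzed versions in which bounds or linear constraints remain in the subproblems. Noll, Torki, and Apkarian [12], motivated by feedback control, carried this analysis over to convex sets with curved boundaries, in particular to sets defined by a linear matrix inequality (LMI). Their main result, [12, Theorem 4.4], is the subject of this note.

The proof in [12] compares the multiplier estimates of the algorithm with a least squares estimate that depends on the iterate. To make the latter Lipschitz, it assumes that the set is stratified into differentiable layers and works with a moving orthonormal frame. Feasibility of the limit is then obtained from a lemma on the growth of the multipliers, quoted without proof from [6, Lemma 4.2].

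Least squares estimates are used in the same way in [8], and the recent analysis [3] for polyhedral sets still follows [5] and quotes the growth lemma. A second line of work safeguards the multipliers, so that the conclusion of that lemma holds by design [1, 2, 10], or takes the conclusion as a hypothesis [7]. There the emphasis is on stationarity of feasible accumulation points under weak constraint qualifications. The algorithm of [12] has no such safeguard, and its theorem also asserts feasibility and a quantitative estimate.

Our proof has two steps. First, a single fixed matrix $R$, formed at the accumulation point $x_*$, satisfies $R\nabla L(x_*;\lambda)=\lambda-\lambda_*$ for every $\lambda$. Inserting the stopping test into this identity bounds the multiplier error directly, with no moving frame or auxiliary estimate. Second, the feasibility tolerances are summable. This forces $\mu_k\|\lambda_k\|$ to have a limit $a$, and the growth lemma reduces to the equation $a=\tau a$ with $\tau<1$. Apart from elementary convex analysis, nothing is quoted.

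We obtain all of [12, Theorem 4.4], and the stratification is needed only for its linear estimate. One point about smoothness should be made explicit. The data in [12, section 2] are of class $\mathcal C^2$, although hypothesis $(\mathcal H_1)$ there mentions only $\mathcal C^1$. We prove the convergence statements for $\mathcal C^1$ data, and the linear estimate for locally Lipschitz first derivatives, which covers the $\mathcal C^2$ setting. For data that are merely $\mathcal C^1$ the linear estimate is false (Example 2).

Section 2 states the algorithm, and sections 3 and 4 contain the whole proof. Section 5 is a supplement showing that LMI-sets need no stratification. Section 6 discusses the hypotheses and the origin of the ideas.

## 2. Problem setting.

Let $C\subset\mathbb R^n$ be closed and convex, and consider
$$
(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\in C,
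$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Our standing assumption is

$(\mathcal H_1)$ $f$ and $g$ are continuously differentiable.

Write $J(x)$ for the Jacobian of $g$, and put
$$
L(x;\lambda)=f(x)+\lambda^Tg(x),\qquad \Phi(x;\lambda,\mu)=L(x;\lambda)+\frac1{2\mu}\|g(x)\|^2 .
$$
Gradients are taken with respect to $x$. Vectors carry the Euclidean norm and matrices the induced norm.

For $x\in C$, the normal cone is $N(C,x)=\{y: y^T(z-x)\le0 \text{ for all } z\in C\}$. Its polar is the tangent cone $T(C,x)$, whose lineality space is $V(C,x)=T(C,x)\cap-T(C,x)$. A point $x\in C$ is a KKT point with multiplier $\lambda$ if $g(x)=0$ and $-\nabla L(x;\lambda)\in N(C,x)$. We use three standard facts.

- (N1) Every $y\in N(C,x)$ is orthogonal to every linear subspace of $T(C,x)$, since $y^Tv\le 0$ holds for both $v$ and $-v$.
- (N2) If $x_j\to x$ in $C$ and $y_j\to y$ with $y_j\in N(C,x_j)$, then $y\in N(C,x)$. This follows by passing to the limit in the defining inequality.
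- (N3) If $d$ is the projection of a vector $w$ onto $T(C,x)$, then $y=w-d$ lies in $N(C,x)$ and is orthogonal to $d$ (Moreau [11]). In particular, $\|y\|\le\|w\|$.

Here is the algorithm of [12]. We omit the final termination test, since the theorem concerns infinite runs.

**Partially augmented Lagrangian.** Choose $\lambda_0\in\mathbb R^m$, $\mu_0,\tau\in(0,1)$, and $\omega_0,\eta_0,\alpha,\beta>0$. For $k=0,1,\dots$ do the following.

1. Find $x_k\in C$ such that the projection $d_k$ of $-\nabla\Phi(x_k;\lambda_k,\mu_k)$ onto $T(C,x_k)$ satisfies $\|d_k\|\le\omega_k$. Put $\lambda_k^\sharp=\lambda_k+g(x_k)/\mu_k$.
2. (Multiplier step) If $\|g(x_k)\|\le\eta_k$, set
$$\lambda_{k+1}=\lambda_k^\sharp,\quad \mu_{k+1}=\mu_k,\quad \omega_{k+1}=\omega_k\mu_k^\beta,\quad \eta_{k+1}=\eta_k\mu_k^\beta .$$
3. (Penalty step) Otherwise set
$$\lambda_{k+1}=\lambda_k,\quad \mu_{k+1}=\tau\mu_k,\quad \omega_{k+1}=\omega_0\mu_{k+1}^\alpha,\quad \eta_{k+1}=\eta_0\mu_{k+1}^\alpha .$$

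By the chain rule,
$$
\nabla\Phi(x_k;\lambda_k,\mu_k)=\nabla L(x_k;\lambda_k^\sharp).\tag{1}
$$

## 3. Multiplier estimates.

Fix $x_*\in C$, not assumed to be feasible or stationary. Let $J_*=J(x_*)$, and let $\Pi_*$ be the orthogonal projector onto $V(C,x_*)$. The rank condition of [12] reads

$(\mathcal H_2)$ $J_*\Pi_*$ has rank $m$.

Under $(\mathcal H_2)$ we may define
$$
R=(J_*\Pi_*J_*^T)^{-1}J_*\Pi_*,\qquad \lambda_*=-R\,\nabla f(x_*).\tag{2}
$$
This $\lambda_*$ is the vector denoted $\tilde\lambda(x_*)$ in [12]. Since $RJ_*^T=I$, we have
$$
R\,\nabla L(x_*;\lambda)=\lambda-\lambda_*\qquad\text{for every }\lambda\in\mathbb R^m.\tag{3}
$$

Also $R=R\Pi_*$, so by (N1) the matrix $R$ annihilates the normals at $x_*$. What is left of a normal at a nearby point $x\in C$ is measured by
$$
\theta(x)=\max\{\|\Pi_*y\| : y\in N(C,x),\ \|y\|\le1\}.
$$

**Definition 1** ([12]). The set $C$ *admits a stratification into differentiable layers* at $x_*$ if, for $x\in C$ near $x_*$, there are linear subspaces of $T(C,x)$ whose orthogonal projectors $\tilde\Pi(x)$ depend smoothly on $x$ and satisfy $\tilde\Pi(x_*)=\Pi_*$.

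Of the smoothness we use only that $\|\tilde\Pi(x)-\Pi_*\|=O(\|x-x_*\|)$.

**Lemma 3.1.** *We have $\theta(x)\to0$ as $x\to x_*$ in $C$. If $C$ admits a stratification at $x_*$, then*
$$
\theta(x)=O(\|x-x_*\|).\tag{4}
$$

*Proof.* Let $x_j\to x_*$ and $y_j\in N(C,x_j)$ with $\|y_j\|\le1$. By (N2) and (N1), every cluster point $y$ of $(y_j)$ satisfies $\Pi_*y=0$. Hence $\Pi_*y_j\to0$, which is the first claim. Given a stratification, (N1) yields $\Pi_*y=(\Pi_*-\tilde\Pi(x))y$ for $y\in N(C,x)$, and (4) follows. ∎

We collect the error terms in
$$
E(x)=\|\nabla f(x)-\nabla f(x_*)\|+\|J(x)-J_*\|+\theta(x)\big(\|\nabla f(x)\|+\|J(x)\|\big).
$$
By $(\mathcal H_1)$ and Lemma 3.1, $E(x)\to0$ as $x\to x_*$ in $C$.

**Lemma 3.2.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$, and let $x\in C$ satisfy $\|R\|E(x)\le\frac12$. For any $\lambda\in\mathbb R^m$, let $d$ be the projection of $-\nabla L(x;\lambda)$ onto $T(C,x)$. Then*
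$$
\|\lambda-\lambda_*\|\le2\|R\|\big(\|d\|+(1+\|\lambda_*\|)E(x)\big).\tag{5}
$$

*Proof.* By (N3), $-\nabla L(x;\lambda)=d+y$ with $y\in N(C,x)$ and $\|y\|\le\|\nabla L(x;\lambda)\|$. From (3) and $R=R\Pi_*$ we get
$$
\lambda-\lambda_*=R\big[\nabla L(x_*;\lambda)-\nabla L(x;\lambda)-d-\Pi_*y\big].
$$
Since $\nabla L(x;\lambda)=\nabla f(x)+J(x)^T\lambda$ and $\|\Pi_*y\|\le\theta(x)\|\nabla L(x;\lambda)\|$, taking norms gives
$$
\|\lambda-\lambda_*\|\le\|R\|\big(\|d\|+E(x)(1+\|\lambda\|)\big).
$$
Now insert $\|\lambda\|\le\|\lambda_*\|+\|\lambda-\lambda_*\|$ and move the last term, whose coefficient is at most $\frac12$, to the left. ∎

## 4. Convergence.

Consider an infinite run of the algorithm. The next lemma depends only on the update rules. Its second assertion is the growth lemma of [6].

**Lemma 4.1.** *We have $\sum_k\eta_k<\infty$ and $\omega_k\to0$. If there are infinitely many penalty steps, then $\mu_k\to0$ and $\mu_k\lambda_k\to0$.*

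*Proof.* Suppose iteration $k$ is preceded by $i$ penalty steps, and by $j$ multiplier steps since the last of these (or since the start, if $i=0$). Then $\mu_k=\tau^i\mu_0$ and $\eta_k\le\eta_0\,\tau^{\alpha i}\mu_0^{\beta j}$. Different $k$ have different pairs $(i,j)$, so
$$
\sum_k\eta_k\le\frac{\eta_0}{(1-\tau^\alpha)(1-\mu_0^\beta)} .
$$
The ratio $\omega_k/\eta_k$ is constant, so $\omega_k\to0$.

Put $a_k=\mu_k\|\lambda_k\|$. A multiplier step adds $g(x_k)$ to $\mu_k\lambda_k$, so $a_{k+1}\le a_k+\eta_k$. A penalty step gives $a_{k+1}=\tau a_k$. Thus the nonnegative sequence $a_k+\sum_{l\ge k}\eta_l$ is nonincreasing, and $a_k$ has a finite limit $a$. If there are infinitely many penalty steps, then $\mu_k\to0$ and $a=\tau a$, whence $a=0$. ∎

**Theorem 4.2.** *Let $C$ be closed and convex, and assume $(\mathcal H_1)$. Suppose a subsequence $x_k$, $k\in\mathcal K$, of the iterates converges to a point $x_*$ at which $(\mathcal H_2)$ holds. Define $\lambda_*$ by (2). Then:*

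1. *$\lambda_k^\sharp\to\lambda_*$ along $\mathcal K$.*
2. *$x_*$ is a KKT point of $(P)$ with multiplier $\lambda_*$.*
3. *$\nabla\Phi(x_k;\lambda_k,\mu_k)\to\nabla L(x_*;\lambda_*)$ along $\mathcal K$.*

*Suppose in addition that $\nabla f$ and $J$ are Lipschitz near $x_*$, as is the case for $\mathcal C^2$ data, and that $C$ admits a stratification at $x_*$ or, more generally, satisfies (4). Then there is $K>0$ such that*
$$
\|\lambda_k^\sharp-\lambda_*\|\le K\big(\omega_k+\|x_k-x_*\|\big)\qquad\text{for every }k\in\mathcal K.\tag{6}
$$

*Proof.* All limits are taken along $\mathcal K$.

(a) By (1) and the test in step 1, Lemma 3.2 gives, for large $k\in\mathcal K$,
$$
\|\lambda_k^\sharp-\lambda_*\|\le2\|R\|\big(\omega_k+(1+\|\lambda_*\|)E(x_k)\big).
$$
The right-hand side tends to $0$. This proves item 1, and item 3 follows from (1). Under the additional assumptions, $E(x_k)=O(\|x_k-x_*\|)$, which gives (6) for large $k$. Since $\omega_k>0$, a larger $K$ covers the finitely many remaining indices.

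(b) By (N3), the vector $-\nabla\Phi(x_k;\lambda_k,\mu_k)-d_k$ lies in $N(C,x_k)$. It converges to $-\nabla L(x_*;\lambda_*)$, which therefore lies in $N(C,x_*)$ by (N2).

(c) If there are finitely many penalty steps, then $\|g(x_k)\|\le\eta_k$ for large $k$, and $\eta_k\to0$. Otherwise $g(x_k)=\mu_k\lambda_k^\sharp-\mu_k\lambda_k\to0$ by item 1 and Lemma 4.1. In both cases $g(x_*)=0$. Together with (b), this proves item 2. ∎

This completes the proof of [12, Theorem 4.4].

## 5. LMI-sets and SDP-representable sets.

Let $C=\{x:\mathcal A(x)\preceq0\}$, where $\mathcal A$ is an affine map into the symmetric matrices. It is asserted in [12, Example 2] that such sets always admit a stratification. This can fail.

*Example 1.* The set $C=\{x\in\mathbb R^3: x_3\ge x_1^2,\ x_3\ge x_2^2\}$ is described by an LMI with two $2\times2$ blocks. The space $V(C,0)$ is the plane $x_3=0$. At $(s,s,s^2)$ with $s\ne0$ there are two independent normals, so the tangent cone contains no plane. Hence there is no stratification at $0$.

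Theorem 4.2 needs only (4), and that condition does hold for all LMI-sets.

**Proposition 5.1.** *An LMI-set $C$ satisfies (4) at every $x_*\in C$. Hence, for such sets, (6) holds under $(\mathcal H_1)$, $(\mathcal H_2)$, and Lipschitz continuity of $\nabla f$ and $J$ near $x_*$.*

*Proof.* (a) Fix $x^\circ$ in the relative interior of $C$. For each $x\in C$ we can write $x^\circ=sx+(1-s)x'$ with $x'\in C$ and $0<s<1$. Then $\mathcal A(x^\circ)\preceq s\mathcal A(x)\preceq0$, so $\mathcal A(x)$ vanishes on $\ker\mathcal A(x^\circ)$. This property extends to all $x$ in the affine hull $\operatorname{aff}C$.

If this kernel is the whole space, then $C$ is affine and $\theta\equiv0$. Otherwise, compress $\mathcal A$ to the orthogonal complement of the kernel and rescale. We may then assume that
$$
C=\{x\in\operatorname{aff}C:\mathcal A(x)\preceq0\},\qquad \mathcal A(x^\circ)\preceq-I .
$$

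(b) Fix $v\in V(C,x_*)$, which is parallel to $\operatorname{aff}C$. Put $A=\mathcal A(x_*)$ and $B=\mathcal A(x_*+v)-A$. For $u\in\ker A$, the affine function $x\mapsto u^T\mathcal A(x)u$ is maximal over $C$ at $x_*$. Its gradient is therefore a normal at $x_*$, and $u^TBu=0$ by (N1). Thus $QBQ=0$, where $Q$ is the orthogonal projector onto $\ker A$. Let $A^\dagger$ be the pseudoinverse of $A$, so that $AA^\dagger=I-Q$. Then
$$
B=AM+M^TA\qquad\text{with}\quad M=\tfrac12A^\dagger B(I+Q).
$$

(c) Let $x\in C$ and $t=\|x-x_*\|\in(0,1]$. Since $\mathcal A(x)=A+O(t)$,
$$
0\succeq(I+tM)^T\mathcal A(x)(I+tM)=\mathcal A(x)+tB+O(t^2)=\mathcal A(x+tv)+O(t^2).
$$
So $\mathcal A(x+tv)\preceq\kappa t^2I$ for some $\kappa>0$ independent of $x$. By (a), the point
$$
z=\frac{x+tv+\kappa t^2x^\circ}{1+\kappa t^2}
$$
belongs to $C$. For $y\in N(C,x)$, the inequality $y^T(z-x)\le0$ now yields
$$
y^Tv\le\kappa\,t\,\|x-x^\circ\|\,\|y\|.
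$$
Applying this to the vectors of an orthonormal basis of $V(C,x_*)$ and to their negatives gives (4). ∎

*Remark.* Suppose a closed convex set $C$ is the projection of a closed convex set $\widetilde C$ in variables $(x,u)$, as SDP-representable sets are. Items 1–3 of Theorem 4.2 apply to $C$ directly, with the ordinary stopping test. One may instead use the lifted test of [12, section 5] and apply Theorem 4.2 to $\widetilde C$. Under the hypotheses of that theorem for the lifted program, this gives the conclusions of [12, Theorem 5.1], with the distance in (6) measured between $(x_k,u_k)$ and $(x_*,u_*)$. The estimate is printed there with $\|x_k-x_*\|$ alone. That form does not follow from lifting, and we do not claim it.

## 6. Discussion.

Neither of the two additional assumptions for (6) can simply be dropped.

*Example 2.* Let $h(s)=\frac23|s|^{3/2}$, and consider the programs
$$
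\min\{h(s): s=0,\ s\in\mathbb R\},\qquad \min\{t: s=0,\ (s,t)\in\operatorname{epi}h\}.
$$
The first has $\mathcal C^1$ data and $C=\mathbb R$. The second has linear data and $C=\operatorname{epi}h$. In both, $(\mathcal H_2)$ holds at $x_*=0$, with $\lambda_*=0$.

Take $\lambda_0=1$, $\mu_0=\frac14$, $\alpha=1$, and $\omega_0=\eta_0=\frac1{10}$, and solve the subproblems exactly. As long as $\lambda_k=1$, in either program $s_k$ minimizes $h(s)+s+s^2/(2\mu_k)$. Hence $s_k<0$ and
$$
|s_k|^{1/2}+|s_k|/\mu_k=1 .
$$
It follows that $\mu_k\ge|s_k|\ge\mu_k/2>\eta_k$, so by induction every step is a penalty step. Therefore $\mu_k\to0$ and $\omega_k+\|x_k-x_*\|=O(\mu_k)$, whereas $\lambda_k^\sharp=|s_k|^{1/2}\ge(\mu_k/2)^{1/2}$. Thus (6) fails for both programs.

We end by separating the inherited ideas from the simplifications. The form of (6), the least squares formula for $\lambda_*$, and the two cases in part (c) of the proof of Theorem 4.2 come from [5, 6, 12]. The vectors $\mu_k\lambda_k$ are Powell's shifts [14], and the convergence of a sequence that decreases up to summable errors is a classical device [13]. Passing to the limit through (N2) is standard, as in [10]. Given the growth lemma, items 1–3 could also be reached by the familiar argument that normalizes an unbounded multiplier sequence, though that argument alone does not give (6). In Proposition 5.1, step (a) is facial reduction [4], and step (b) is the usual description of the tangent space to the matrices of fixed rank; see [15].

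The simplification lies in Lemmas 3.2 and 4.1. Lemma 3.2 inverts one matrix, once, and delivers boundedness, convergence, and the linear estimate for the multipliers from a single inequality. It replaces the moving frame, the moving least squares estimate, and the uniform bounds on their ingredients. Lemma 4.1 proves the result that [12] quotes, using only that $\sum_k\eta_k$ is finite.
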